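# BEST APPROXIMATION ESTIMATES THE PRIOR WITHIN A LOGARITHM OF THE MINIMAX RISK, IN EVERY NORM, OVER SYMMETRIC CONVEX CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A prior distribution can be estimated by projecting the empirical distribution onto the set of mixtures in some function space. We study what this method guarantees when the space is chosen as well as possible. For every kernel, every norm on priors, and every bounded, centrally symmetric convex class of priors, there is a space $L^p(\mu)$, depending on these and on the sample size $n$, in which the projection has at most $C\log 2n$ times the minimax risk. For norms of martingale type $q$ the factor improves to order $(\log 2n)^{1/q}$. For $1<q\le2$ this order is sharp for the guarantee obtained by bounding the inverse of the mixing operator. Without symmetry we prove an upper bound in terms of entropy numbers, and we show that the guarantee can then be far from minimax.

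## 1. Introduction.

Let $x_1,\dots,x_n$ be independent observations whose density with respect to a $\sigma$-finite measure $\lambda$ is

$$f_G(x)=KG(x)=\int g(x,u)\,dG(u).\tag{1.1}$$

The kernel $g$ is a known, jointly measurable family of densities, and the prior $G$ is an unknown member of a convex class $\mathcal D$. Error is measured in a normed space $X$ of signed measures. The norm might be total variation, the Wasserstein distance $W_1$, or any norm of the distribution function or of the density of $G$. The minimax risk is

$$R_n=\inf_{\hat G}\ \sup_{G\in\mathcal D}\ \mathbf E_G\|\hat G-G\|.\tag{1.2}$$

Tortorella and O'Bryan [16] estimate $G$ by taking the best approximation to a density estimate from $K(\mathcal D)$ in a space $L^p(\mu)$. Their Theorem 4.3 turns a bound on $K^{-1}$ into a rate of convergence. In the remarks following it they suggest fitting the measure space to $X$. The difficulty is that a norm strong enough to control $K^{-1}$ also magnifies the sampling error. They strike a balance in one finite-dimensional example. We ask whether a nearly optimal balance always exists.

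In §2 we define a number $\rho_n$, the best guarantee that such a balance provides. Our main result is that for every bounded, centrally symmetric convex class,

$$R_n\le 4\rho_n\le C\,(\log 2n)\,R_n.\tag{1.3}$$

Here and below $C$ and $c$ are positive absolute constants. We assume no smoothness, identifiability, or compactness, and no relation between the norm and the kernel. Approximate symmetry also suffices, at the cost of a constant, and this covers the usual smoothness classes of prior densities. Earlier optimality theorems for general convex classes restrict the loss; they are discussed in §6.

The proof has two main steps. If no function space works, duality produces a large random difference of priors whose image under $K$ is nearly a conditional mean of the sampling error (§2). We then repeatedly round this difference and average it over the rounding cells. Each rounding halves its entropy, and smaller entropy forces the next average into a smaller Hellinger ball (§3). In §4 we compare the cost of the roundings with $R_n$, and we also treat linear inverse problems with Gaussian noise. The examples in §5 show that neither the logarithm nor the symmetry can be removed from (1.3).

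## 2. The choice of the function space.

Throughout the paper we assume

(A1) $\mathcal D$ is convex and has more than one element, and $\mathcal E=\mathcal D-\mathcal D$ is a bounded subset of $X$.

We identify densities with the measures they define, and write $P_n$ for the empirical measure. A *test system* is a finite set $S$ of bounded measurable functions on the sample space. A finite signed measure $\nu$ defines the function $a\mapsto\int a\,d\nu$ on $S$, whose maximum norm we denote by $|\nu|_S$. Put

$$\beta(S)=\sup_{H\in\mathcal E}\big(\|H\|-|KH|_S\big),\qquad \eta(S)=\sup_{G\in\mathcal D}\mathbf E_G|P_n-f_G|_S,$$

$$\rho_n=\inf_S\,\{\beta(S)+\eta(S)\}.\tag{2.1}$$

Thus $\beta(S)\ge0$ is the additive slack in the assertion that $K^{-1}$ has norm one, and $\eta(S)$ is the size of the sampling error. Taking $S=\{0\}$ shows that $\rho_n$ is finite.

Let $\mu$ be counting measure on $S$ and let $p=\max(2,\log_2\#S)$. The space $L^p(\mu)$ is uniformly convex, and $|\nu|_S\le|\nu|_p\le2|\nu|_S$. For $\varepsilon>0$ choose $G_n\in\mathcal D$ with

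$$|P_n-KG_n|_p\le\inf_{G\in\mathcal D}|P_n-KG|_p+\varepsilon.\tag{2.2}$$

Since $L^p(\mu)$ is separable, the choice can be made measurably from a countable subset of $\mathcal D$.

**LEMMA 2.1.** *The estimator* (2.2) *has risk at most* $\beta(S)+4\eta(S)+\varepsilon$ *at every* $G\in\mathcal D$. *In particular* $R_n\le4\rho_n$.

*Proof.* We have $|K(G_n-G)|_S\le2|P_n-f_G|_p+\varepsilon\le4|P_n-f_G|_S+\varepsilon$. Apply the definition of $\beta(S)$ and take expectations. ∎

By a *selection* we mean a joint distribution of the following objects:

- a random prior $\Gamma$ taking finitely many values in $\mathcal D$;
- observations $x_1,\dots,x_n$ which, given $\Gamma$, are independent with density $f_\Gamma$;
- a finitely valued index $I$ and a sign $\sigma\in\{-1,0,1\}$, which may depend on $\Gamma$ and the observations in any way.

Write $Z=P_n-f_\Gamma$. The mean of $Z$ over any event is absolutely continuous with respect to $\lambda$, and we regard it as an element of $L^1(\lambda)$.

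**LEMMA 2.2.** *Suppose that* $\xi_1,\dots,\xi_J$ *lie in the unit ball of* $X^*$, *that* $\|H\|\le\max_j\xi_j(H)+r$ *on* $\mathcal E$, *and that* $\rho_n>2r$. *Then there are a selection and a function* $H$ *of* $I$, *with values in* $\mathcal E$, *such that*

$$\mathbf E\|H\|\ge\rho_n/4,\qquad \mathbf E\big\|KH-\mathbf E[\sigma Z\mid I]\big\|_{L^1}\le1/n.\tag{2.3}$$

*Proof.* Let $\mathcal Z$ be the set of vectors $z=(\mathbf E[\sigma1_{\{I=j\}}Z])_{j\le J}$ arising from selections with $I\in\{1,\dots,J\}$. It is convex, because selections can be mixed. Let $\mathcal W$ be the convex set of vectors $w=(\pi_jH_j)_{j\le J}$, where $\pi$ is a probability vector and $H_j\in\mathcal E$. For $S=\{a_1,\dots,a_J\}$,

$$\sup_{z\in\mathcal Z}\sum_j\int a_jz_j\,d\lambda=\eta(S),\qquad 
\sup_{w\in\mathcal W}\sum_j\Big(\xi_j(w_j)-\int a_jKw_j\,d\lambda\Big)\ge\beta(S)-r.$$

Add these two expressions, and let each $a_j$ range over the ball of radius $M=n\sup_{\mathcal E}\|H\|$ in $L^\infty(\lambda)$. This ball is weak* compact. The sum is affine in $(z,w)$, and it is affine and weak* continuous in $(a_j)$. For such a function the minimum over the compact convex set and the supremum over the other convex set may be interchanged [6]. Hence

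$$\rho_n-r\le\sup_{z,w}\Big\{\sum_j\xi_j(w_j)-M\sum_j\|z_j-Kw_j\|_{L^1}\Big\}.$$

Choose $z$ and $w$ for which the expression in braces is at least $\rho_n/2$. Since $\sum_j\|w_j\|\le M/n$, we get

$$\sum_j\|w_j\|\ge\rho_n/2,\qquad\sum_j\|z_j-Kw_j\|_{L^1}\le1/n.\tag{2.4}$$

Take a selection giving $z$, put $\alpha_j=\mathbf P(I=j)$, and write $w_j=\pi_jH_j$. Toss an independent fair coin. On tails, replace $\sigma$ by $0$ and replace $I$ by an independent draw from $\pi$. In the new selection, $\mathbf P(I=j)=(\alpha_j+\pi_j)/2$ and $\mathbf E[\sigma1_{\{I=j\}}Z]=z_j/2$.

Put $H=w_I/(\alpha_I+\pi_I)$. This lies in $\mathcal E$, because $\mathcal E$ is convex and contains $0$. The two expectations in (2.3) are one half of the two sums in (2.4). ∎

## 3. Rate of convergence for an arbitrary convex class.

The geometry of $X$ enters only through its martingale type. We fix $q\in[1,2]$ and $T\ge1$ such that

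(A2) every finitely valued martingale $H_0,\dots,H_l$ in $X$ satisfies

$$\mathbf E\|H_l\|^q\le T^q\Big(\mathbf E\|H_0\|^q+\sum_{j<l}\mathbf E\|H_{j+1}-H_j\|^q\Big).$$

Every normed space satisfies (A2) with $q=T=1$. A Hilbert space admits $q=2$ and $T=1$. The space $L^r$, $1<r<\infty$, admits $q=\min(r,2)$, and every uniformly convex space admits some $q>1$ [11].

For densities $f,f'$ put $\Delta(f,f')=\int(f-f')^2/(f+f')\,d\lambda$. This is jointly convex and is equivalent to the squared Hellinger distance. The sets

$$\mathcal E(t)=\{G-G':\ G,G'\in\mathcal D,\ \Delta(f_G,f_{G'})\le t\}$$

are symmetric and convex, and $\mathcal E(2)=\mathcal E$. Shrinking a pair $G,G'$ toward its midpoint gives

$$\tau\,\mathcal E(t)\subset\mathcal E(\tau^2t),\qquad0\le\tau\le1.\tag{3.1}$$

For $k\ge1$ put $\mathcal E_k=\mathcal E(k/n)$, and define the *entropy modulus*

$$\omega_k=\inf\{r:\ \mathcal E_k\text{ is covered by at most }e^k\text{ balls of radius }r\text{ in }X\}.\tag{3.2}$$

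If two balls cover $\mathcal E_1$ and $H\in\mathcal E_1$, then one ball contains two of the points $-H,0,H$. Therefore

$$\|H\|\le2\omega_1\quad\text{for }H\in\mathcal E_1.\tag{3.3}$$

So $\omega_1$ is positive, and up to a constant it is the Hellinger modulus of continuity of Donoho and Liu [5] at $n^{-1/2}$.

We write $\operatorname{Ent}V$ for the Shannon entropy of a finitely valued random variable $V$.

**LEMMA 3.1.** *Let* $H$ *and* $I$ *be as in Lemma* 2.2, *and put* $N=n$. *For every* $k\ge1$ *and every function* $V$ *of* $I$ *there is a positive integer valued function* $s$ *of* $V$ *such that*

$$\mathbf E[H\mid V]\in s\,\mathcal E_k,\qquad \mathbf Es^2\le30\Big(1+\frac{\min(\operatorname{Ent}V,N)}k\Big).\tag{3.4}$$

*Proof.* For $h\in L^1(\lambda)$ and a density $f$ put

$$\phi(h,f)=\int\frac{h^2}{2f+|h|}\,d\lambda.$$

The integrand is the perspective of the convex function $t^2/(2+|t|)$, so $\phi$ is jointly convex. As a function of $h$ it is even and $1$-Lipschitz in $L^1$. The elementary inequality $(1+t)\log(1+t)-t\ge t^2/(2+|t|)$, $t\ge-1$, gives $\phi(f'-f,f)\le\mathrm{KL}(f'\|f)$.

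Let $f'=\mathbf E[P_n\mid V,\sigma,\Gamma]$. This is the average of the $n$ conditional marginal densities of the sample. Relative entropy is convex, and it is superadditive with respect to a product measure. Hence $n\,\mathbf E\,\mathrm{KL}(f'\|f_\Gamma)$ is at most the mutual information between the sample and $(V,\sigma)$ given $\Gamma$. That information is at most $\operatorname{Ent}V+\log3$.

Put $\bar H=\mathbf E[H\mid V]\in\mathcal E$, $\bar\Gamma=\mathbf E[\Gamma\mid V]\in\mathcal D$, and $\Phi=\phi(K\bar H,f_{\bar\Gamma})$. The pair $(\mathbf E[\sigma Z\mid V],f_{\bar\Gamma})$ is the conditional mean of $(\sigma(f'-f_\Gamma),f_\Gamma)$ given $V$. Jensen's inequality, the Lipschitz property and (2.3) now give

$$n\,\mathbf E\Phi\le\operatorname{Ent}V+\log3+1\le\operatorname{Ent}V+3.$$

Also $\Phi\le\|K\bar H\|_{L^1}\le2$.

Write $\bar H=G-G'$ with $G,G'\in\mathcal D$. Because $|K\bar H|\le f_G+f_{G'}$, the mixtures belonging to $(\bar\Gamma+G)/2$ and $(\bar\Gamma+G')/2$ have $\Delta\le\Phi/2$. Thus $\bar H/2\in\mathcal E(\Phi/2)$. Let $s$ be the least integer with $s\ge2$ and $s^2\ge2n\Phi/k$. Then $\bar H\in s\mathcal E_k$ by (3.1), and $s^2\le4+8n\Phi/k$. The two bounds on $\Phi$ give (3.4). ∎

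The next lemma uses nothing about the sets $\mathcal E_k$ except that they are bounded, symmetric and convex.

**LEMMA 3.2.** *Assume* (A2). *Let* $I$ *be finitely valued, and let* $H$ *be a function of* $I$ *for which the conclusion of Lemma* 3.1 *holds with some* $N\ge1$. *Put* $m=\lceil\log_2N\rceil$. *Then*

$$\mathbf E\|H\|\le60\,T\Big(\sum_{j=0}^m\omega_{2^j}^q\Big)^{1/q}.$$

*Proof.* Fix $\varepsilon>0$. For each $k=2^j$ fix a cover of $\mathcal E_k$ by at most $e^k$ balls of radius $\omega_k+\varepsilon$. Start with $V_{m+1}=I$ and $H_{m+1}=H$.

For $j=m,m-1,\dots,0$ proceed as follows. Apply (3.4) to $V_{j+1}$ with $k=2^j$, and call the resulting integer $s_j$. Let $V_j$ consist of $s_j$ and the index of the first ball containing $H_{j+1}/s_j$. Put $H_j=\mathbf E[H\mid V_j]$.

Since $V_j$ is a function of $V_{j+1}$, the sequence $H_0,\dots,H_{m+1}$ is a martingale. When $V_j$ is given, $H_{j+1}$ lies in a fixed ball of radius $s_j(\omega_{2^j}+\varepsilon)$, and so does its conditional mean $H_j$. Therefore

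$$\|H_{j+1}-H_j\|\le2s_j(\omega_{2^j}+\varepsilon).\tag{3.5}$$

Similarly $H_0\in s_0\mathcal E_1$, so $\|H_0\|\le2s_0\omega_1$ by (3.3).

We claim that $\mathbf Es_j^2\le200$ for all $j$. For $j=m$, (3.4) gives the bound $60$, because $2^m\ge N$. Suppose the claim holds for $j+1$. A positive integer valued variable $s$ has entropy at most $1+\log\mathbf Es$, so

$$\operatorname{Ent}V_{j+1}\le2^{j+1}+1+\tfrac12\log200.$$

Then (3.4) gives $\mathbf Es_j^2\le30(4+\frac12\log200)<200$, which proves the claim.

Now apply (A2), using (3.5) and $\mathbf Es_j^q\le200^{q/2}$, and let $\varepsilon\to0$. The term $\omega_1$ occurs twice, so the resulting constant is at most $4\sqrt{200}<60$. ∎

**THEOREM 3.3.** *Assume* (A1) *and* (A2). *Then for every* $n$,

$$R_n\le4\rho_n\le960\,T\Big(\sum_{j=0}^{\lceil\log_2n\rceil}\omega_{2^j}^q\Big)^{1/q}.$$

*Proof.* Let $m=\lceil\log_2n\rceil$ and $\Omega=(\sum_{j\le m}\omega_{2^j}^q)^{1/q}>0$. By (3.1), $\mathcal E\subset\sqrt2\,\mathcal E_{2^m}$. Hence finitely many balls of radius $3\Omega/2$ cover $\mathcal E$. Norming functionals $\xi_j$ at their centers satisfy $\|H\|\le\max_j\xi_j(H)+3\Omega$ on $\mathcal E$.

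If $\rho_n\le6\Omega$, the second inequality holds. Otherwise Lemmas 2.2, 3.1 and 3.2 give $\rho_n\le4\mathbf E\|H\|\le240\,T\Omega$. The first inequality is Lemma 2.1. ∎

## 4. Optimality when the class is nearly symmetric.

Our last hypothesis is

(A3) $G_0+\gamma\mathcal E\subset\mathcal D$ for some prior $G_0$ and some $0<\gamma\le1/2$.

A centrally symmetric class satisfies (A3) with $\gamma=1/2$. For another example, let $\mathcal D$ consist of the priors on an interval whose densities have norm at most $B$, in a Hölder norm or any other norm that dominates the supremum norm. If some member has norm at most $B/2$ and density at least $b>0$, then (A3) holds with $\gamma=\min(1/4,b/B)$.

**LEMMA 4.1.** *Under* (A1) *and* (A3), $R_n\ge\gamma\omega_k/40$ *for every* $k\ge1$.

*Proof.* Put $f_0=f_{G_0}$. For $G\in\mathcal D$ the measure $G_0-\gamma(G-G_0)$ is a prior, so $f_G\le2f_0/\gamma$. Consequently every $H\in\mathcal E_k$ satisfies

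$$\int\frac{(KH)^2}{f_0}\,d\lambda\le\frac{4k}{\gamma n}.$$

Let $0<r<\omega_k$. There are $M>e^k$ points $H_i\in\mathcal E_k$ at mutual distances greater than $r$, and necessarily $M\ge3$. The priors $G_0+\gamma H_i/5$ belong to $\mathcal D$ and are $\gamma r/5$-separated. Bounding relative entropy by $\chi^2$, we see that each of their sample distributions has relative entropy at most $2k/25$ with respect to that of $G_0$.

By Fano's inequality, every test among these priors has average error probability at least

$$1-\frac2{25}-\frac{\log2}{\log3}>\frac14.$$

Hence $R_n\ge\gamma r/40$. ∎

Combining Theorem 3.3 with Lemmas 2.1 and 4.1 gives the main result.

**THEOREM 4.2.** *Assume* (A1), (A2) *and* (A3). *Then for every* $n$,

$$\frac\gamma{40}\sup_k\omega_k\le R_n\le4\rho_n\le CT(\log2n)^{1/q}\sup_k\omega_k.$$

*In particular there is a space* $L^p(\mu)$, $2\le p<\infty$, *in which the best approximation* (2.2), *with* $\varepsilon$ *small enough, satisfies*

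$$\sup_{G\in\mathcal D}\mathbf E_G\|G_n-G\|\le\frac{CT}\gamma\,(\log2n)^{1/q}\,R_n.$$

The choice $q=T=1$, $\gamma=1/2$ is (1.3). The same argument applies to Gaussian observations, with the dimension in place of the sample size.

**THEOREM 4.3.** *Let* $\Theta$ *be a compact, convex, centrally symmetric subset of a finite-dimensional space* $X$ *satisfying* (A2). *Suppose that* $Y=A\theta+\zeta$ *is observed, where* $A:X\to\mathbf R^d$ *is linear,* $\theta\in\Theta$, *and* $\zeta$ *is standard normal. There is a finite set* $S\subset\mathbf R^d$ *such that any measurable choice of*

$$\hat\theta\in\arg\min_{\theta\in\Theta}\ \max_{a\in S}|\langle a,Y-A\theta\rangle|$$

*has maximum risk at most* $CT(\log2d)^{1/q}$ *times the minimax risk.*

*Proof.* We may assume that $\Theta$ is not a point. Put $\mathcal E=\Theta-\Theta$ and $\mathcal E_k=\{H\in\mathcal E:|AH|^2\le k\}$, where $|\cdot|$ is the Euclidean norm. Define $\omega_k$ by (3.2). Define $\beta$, $\eta$ and $\rho$ as in (2.1), with $A$ for $K$ and $\zeta$ for the sampling error. The risk of $\hat\theta$ is then at most $\beta(S)+2\eta(S)$.

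Repeat the proof of Lemma 2.2 with the $a_j$ in a Euclidean ball of radius $M$. Since $\mathcal E$ is compact, $r$ can be taken arbitrarily small. The set $\mathcal W$ is compact. So is $\mathcal Z$, being a continuous image of the weak* compact set of conditional distributions of $(I,\sigma)$ given $\zeta$. Letting $M\to\infty$, we therefore obtain $H$ with

$$\mathbf E\|H\|\ge\rho/4,\qquad AH=\mathbf E[\sigma\zeta\mid I].$$

A distribution with mean $y$ has relative entropy at least $|y|^2/2$ with respect to the standard normal. Thus for $\bar H=\mathbf E[H\mid V]$,

$$\mathbf E|A\bar H|^2\le\min\{d,\ 2\operatorname{Ent}V+2\log3\}.$$

So (3.4) holds with $N=d$, when $s$ is the least positive integer with $s^2\ge|A\bar H|^2/k$. Lemma 3.2 gives $\rho\le CT(\log2d)^{1/q}\sup_k\omega_k$.

Finally, let $\theta_0$ be the center of $\Theta$. For $H_i\in\mathcal E_k$, the law of $Y$ at $\theta_0+H_i/10$ has relative entropy at most $k/200$ with respect to its law at $\theta_0$. The argument of Lemma 4.1 then shows that the minimax risk is at least $\omega_k/80$. ∎

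**REMARKS.** 1. The logarithm counts the terms of the sum in Theorem 3.3. Suppose (A3) holds and that sum is comparable to its largest term, as happens when the terms decay geometrically on both sides of it. Then best approximation attains the minimax rate with no logarithmic loss.

2. Theorem 4.2 also determines $R_n$, up to the stated factor, by covering numbers alone.

## 5. Examples.

The first example shows that the power of the logarithm is correct. Its class is built on a tree. A path in the tree can be imitated by a conditional mean of the sampling error, which makes $\rho_n$ large. A path that is really present can nevertheless be detected by sums of squares, which keeps $R_n$ bounded.

Fix $1<q\le2$. Let $Q$ be a large absolute integer, to be chosen in the proof of Proposition 5.2. Put $d_l=Q^{L+l}$ for $0\le l\le L$ and $D=d_1+\dots+d_L$, where $L$ is the largest integer for which $D^6\le n$. For large $n$ we have $L\ge c\log n$.

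A *vertex of level* $j$ is a string $(s_1,\dots,s_j)$ with $s_l\in\{-1,1\}^{d_l}$. The vertices of levels $0,\dots,L$ form a tree. The ancestor of level $j$ of a leaf $e$ is written $e|j$. To each vertex $u$ of level $j$ and each $i$ with $1\le i\le L-j$, assign a block $B(u,i)$ of $d_{j+i}$ coordinates, all blocks being disjoint.

For a leaf $e=(s_1,\dots,s_L)$, let $y^e$ be the vector equal to $2^{-i}s_{j+i}$ on each block $B(e|j,i)$ and zero elsewhere. Its $\ell_1$ norm is at most $D\le\sqrt n$.

The sample space is the cube of all sign vectors $x$ on these coordinates, and $\lambda$ is the uniform distribution. We take $K$ to be the identity. The class $\mathcal D$ consists of the distributions with densities

$$1+n^{-1/2}\langle y,x\rangle,\qquad y\in\operatorname{co}\{\pm y^e\}.$$

It is centrally symmetric about $\lambda$. For a vertex $v$ of level $j<L$, let $y_v$ be twice the restriction of $y$ to $B(v,1)$. Using $y$ as the coordinate on $\mathcal D$, put

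$$h_v=|y_v|/\sqrt{d_{j+1}},\qquad\|y\|=\Big(\sum_vh_v^q\Big)^{1/q}.$$

The restriction of $y$ to $B(u,i)$ is $2^{-i}\sum y_v$, summed over the descendants $v$ of $u$ at distance $i-1$. Thus the $y_v$ determine $y$, and $\|\cdot\|$ is a norm. The resulting space $X$ lies in an $\ell_q$ sum of Euclidean spaces, so it embeds isometrically in $L^q$. Every $y^e$ has norm $L^{1/q}$.

**PROPOSITION 5.1.** $\rho_n\ge L^{1/q}/4$.

*Proof.* Fix a test system $S$ and draw the sample from $\lambda$, so that $Z=P_n-\lambda$. For each coordinate $b$, let $\epsilon_b\in\{-1,0,1\}$ be the sign of the sum of the $b$th coordinates of the observations. Then $\mathbf E[\epsilon_b\mid x_1=x]=\kappa x(b)$, where $n\kappa$ is the mean absolute value of a sum of $n$ random signs. Khintchine's inequality gives $3^{-1/2}\le\kappa\sqrt n\le1$.

For a leaf $e=(s_1,\dots,s_L)$, let $b(l,t,i)$ be the $t$th coordinate of the block $B(e|(l-i),i)$. Define the positive weights

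$$\Lambda_e^\pm=\prod_{l=1}^L\prod_{t=1}^{d_l}\Big(1\pm s_l(t)\sum_{i=1}^l2^{-i}\epsilon_{b(l,t,i)}\Big).$$

The coordinate $b(l,t,i)$ depends on $e$ only through $s_1,\dots,s_{l-1}$. Averaging over $s_L$, then over $s_{L-1}$, and so on, shows that for every sample the average of $\Lambda_e^\pm$ over the leaves is $1$.

For fixed $e$ the factors involve disjoint coordinates, so they are independent, also when $x_1$ is given. Conditioning on $x_1$ and expanding the product, we find that the signed measure $\frac12\mathbf E[(\Lambda_e^+-\Lambda_e^-)Z]$ has density

$$\kappa\langle y^e,x\rangle+r_e(x).\tag{5.1}$$

Here $r_e$ collects the terms of odd degree at least $3$. It has mean zero, and $|r_e|\le(\kappa D)^3\le1/n$.

By Jensen's inequality, the average over $e$ of the $|\cdot|_S$ norm of (5.1) is at most $\mathbf E|Z|_S\le\eta(S)$. Moreover $r_e$ is the density of $n\,\mathbf E[r_e(x_1)Z]$, so $|r_e|_S\le\eta(S)$. Hence some leaf satisfies

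$$\big|n^{-1/2}\langle y^e,\cdot\rangle\big|_S\le2\sqrt3\,\eta(S).$$

It follows that $L^{1/q}\le\beta(S)+4\eta(S)$. ∎

**PROPOSITION 5.2.** $R_n\le C(q-1)^{-2}$.

*Proof.* Write the true $y$ as a convex combination of the vectors $\pm y^e$. Let $M(v)$ be the total weight, of both signs, of the leaves descending from $v$. Then $h_v\le M(v)$. For $u$ of level $j$ put

$$h(u,i)=2^i|y_{B(u,i)}|/\sqrt{d_{j+i}}\le M(u).$$

*Block energies.* An observation can be generated from a uniform sign vector by choosing at most one coordinate $b$, with probability $|y(b)|/\sqrt n$, and resetting it to the sign of $y(b)$. The change has mean $y/\sqrt n$ and mean square length at most $2$. Therefore

$$Y:=n^{-1/2}(x_1+\dots+x_n)=y+W+W',$$

where the coordinates of $W$ are independent normalized sums of random signs and $\mathbf E|W'|^2\le2$.

Consider a block $B=B(u,i)$, with $u$ of level $j$, and put $d=d_{j+i}$. We have $|y_B|^2\le d$ and $d_j\le d$. By the inequalities of Bernstein and Hoeffding,

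$$\big||y_B+W_B|^2-|y_B|^2-d\big|\le C\sqrt{d\,d_j}$$

except with probability $4e^{-3d_j}$. Level $j$ carries at most $L4^{d_j}$ blocks. Also $|W'|^2\le d_0$ except with probability $2/d_0$. So outside an event of probability $C/L$, every block satisfies

$$\Big|\frac{|Y_B|^2}d-1-4^{-i}h(u,i)^2\Big|\le C_0Q^{-i/2},$$

where $C_0\ge1$ does not depend on $Q$. Choose $Q\ge(16C_0)^2$, so that the right side is at most $16^{-i}$. Call this the good event.

*The estimator.* Mark $u$ if $|Y_B|^2/d-1\ge2\cdot16^{-i}$ for one of its blocks $B=B(u,i)$. Let $\mathcal T$ consist of the root, the marked vertices, and their ancestors. On the good event, $\mathcal T$ is contained in the nonrandom set $\mathcal T^*=\{v:M(v)\ge2^{-L}\}$, and

$$h(u,i)\le2^{1-i}\quad\text{for every block }B(u,i)\text{ with }u\notin\mathcal T.\tag{5.2}$$

For $v\in\mathcal T$, estimate $y_v$ by the orthogonal projection of $2Y_{B(v,1)}$ onto the span of the sign vectors that lead from $v$ to its children in $\mathcal T$. For $v\notin\mathcal T$, estimate $y_v$ by zero. Finally take a nearest point of the class. This last step at most doubles the error, and it makes the error at most $2L$. Thus the complement of the good event contributes at most $C$ to the risk, and we work on the good event from now on.

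*The error on $\mathcal T$.* The normalized bias at $v\in\mathcal T$ is at most the total weight of the children of $v$ outside $\mathcal T$. As $v$ varies, these children form an antichain, so the biases sum to at most $1$.

The projection of $W$ at $v$ is no longer than its projection onto the nonrandom span belonging to the children of $v$ in $\mathcal T^*$. That span has dimension at most $2^L$, and $\mathcal T^*$ has at most $(L+1)2^L$ vertices. So the expected sum of the normalized errors due to $W$ and $W'$ is at most $CL2^{3L/2}d_0^{-1/2}\le C$.

*The error off $\mathcal T$.* Let $i\ge1$ and $\tau=2^{-i}$. We claim that

$$\#\{v\notin\mathcal T:\ h_v>2\tau\}\le4i/\tau.\tag{5.3}$$

Call $v$ *heavy* if $M(v)>\tau$, and *light* otherwise. All the vertices counted in (5.3) are heavy. We divide them into three groups.

First take those within distance $i$ of $\mathcal T$. The vertices at a given positive distance from $\mathcal T$ form an antichain, so this group has at most $i/\tau$ members.

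Next take those for which one of the $i$ nearest ancestors has two or more heavy children. The heavy tree has at most $1/\tau$ terminal vertices, so at most $2/\tau$ of its edges issue from branch points. A vertex in this group is determined by the last such edge above it and by its distance from the branch point. The group therefore has at most $2i/\tau$ members.

For any remaining $v$, the ancestor $u$ at distance $i$ is outside $\mathcal T$. By (5.2),

$$h_v-\big(M(u)-M(v)\big)\le h(u,i+1)\le\tau,$$

so $M(u)-M(v)>\tau$. This difference is the total weight of the light children of the $i$ nearest ancestors of $v$. Those ancestors have one heavy child each, so a given light child is counted for at most $i$ such vertices $v$. The light children of heavy vertices form an antichain. Hence the third group has at most $i/\tau$ members, and (5.3) follows.

Since $h_v\le1$, (5.3) gives

$$\sum_{v\notin\mathcal T}h_v^q\le\sum_{i\ge2}4i\,2^i\,2^{(2-i)q}\le C(q-1)^{-2}.$$

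Adding the contributions proves the proposition. ∎

**THEOREM 5.3.** *There is an absolute* $n_0$ *with the following property. For every* $n\ge n_0$ *and* $1<q\le2$ *there is a centrally symmetric convex class, with* $X$ *a subspace of* $L^q$, *for which*

$$\rho_n\ge c\,(q-1)^2(\log n)^{1/q}R_n.$$

*Proof.* Combine Propositions 5.1 and 5.2. ∎

Thus for each fixed $1<q\le2$, the largest value of $\rho_n/R_n$ over symmetric classes with loss in $L^q$ has the exact order $(\log n)^{1/q}$. The choice $q=1+1/\log\log n$ shows that for general norms (1.3) is sharp up to a factor $(\log\log n)^2$.

The second example shows that some hypothesis like (A3) is needed.

**PROPOSITION 5.4.** *For each* $n\ge2$ *there is a finite mixture model, with* $\mathcal D$ *the class of all priors and* $\|H\|=\max_u|H\{u\}|$, *in which* $R_n\le C\sqrt{(\log n)/n}$ *and* $\rho_n\ge1/16$.

*Proof.* Let $F=(\mathbf Z/2)^{n+1}$, with uniform distribution $\nu$, and let $F'$ be the set of its nontrivial characters $\chi$. The sample space is the disjoint union of $F'$ and $F$. The component indexed by $u=(\pm,\chi)$ is

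$$\tfrac12\delta_\chi+\tfrac12(1\pm\chi)\nu.$$

The sums $G\{(+,\chi)\}+G\{(-,\chi)\}$ are estimated by twice the frequencies on $F'$, with mean square Euclidean error at most $4/n$. If $\chi$ occurs in the sample, estimate the corresponding difference by the average of $\chi$ over the observations in $F$. Otherwise estimate it by zero; the error is then no larger than the error in the sum. At most $n$ characters occur. Hoeffding's inequality, applied conditionally on the observations in $F'$, gives the bound on $R_n$.

Now fix $S$ and let $G$ be uniform. With independent random signs $\epsilon_i$, symmetrization gives

$$2\eta(S)\ge\mathbf E\Big|\frac1n\sum_i\epsilon_i(\delta_{x_i}-f_G)\Big|_S.$$

Let $\mathcal A$ be the event that the observations in $F$ are affinely independent. Given which observations fall in $F$, it has probability at least $1/2$. Let $\psi$ be a uniformly chosen character of $F$ multiplied by a random sign, and extend it by zero to $F'$. For a sample in $\mathcal A$, the values $\psi(x_i)$ with $x_i\in F$ are independent random signs. By Jensen's inequality,

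$$2\eta(S)\ge\mathbf E\Big|\frac{1_{\mathcal A}}n\sum_i\psi(x_i)(\delta_{x_i}-f_G)\Big|_S.$$

The event $\mathcal A$ is invariant under translations of $F$. So for fixed $\psi$, nonconstant on $F$, the measure inside the norm has mean $\mathbf P(\mathcal A,\,x_1\in F)\,\psi\nu$, and this probability is at least $1/4$. Also $\psi\nu=KH$ for some $H\in\mathcal E$ of norm one. Since $\psi$ is nonconstant with probability at least $1/2$, we obtain $2\eta(S)\ge(1-\beta(S))/8$. ∎

## 6. Concluding remarks.

General minimax theory for convex classes has developed mainly in two settings. In the first, the loss is the natural metric of the experiment, and the rate is governed by metric entropy. See Birgé [2], and the characterizations of Neykov [10] and of Shrotriya and Neykov [14]. Yatracos [17] obtained entropy rates in $L^1$ by minimum distance over a finite system of tests, and [3] treats finite mixtures without boundedness assumptions. In a mixture model these results concern $f_G$ rather than $G$.

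In the second setting, a single linear functional is estimated, and the rate is governed by a modulus of continuity. See Donoho and Liu [5], Donoho [4], Juditsky and Nemirovski [7], and Polyanskiy and Wu [12]. These results need no symmetry. The numbers $\omega_k$ contain the modulus as the case $k=1$ and bring in entropy for larger $k$.

The closest predecessor is the work of Juditsky and Nemirovski [8] on polyhedral estimates, which have the form used in Theorem 4.3. They obtain optimality up to logarithms for the maximum norm, and when the signal set and the dual unit ball are spectratopes. Theorem 4.3 allows every symmetric convex compact set and every norm. Their test systems, however, can be computed efficiently. Ours come from a minimax theorem, they depend on $n$, and their size and the exponent $p$ may be large.

Several ingredients are borrowed. The use of a minimax theorem to construct test functions follows [7] and [12]. Bounding a conditional mean by mutual information is the method of Russo and Zou [13], and it is combined with chaining in [1]. When there is no constraint and the noise is Gaussian, a bound like Lemma 3.2 with $q=1$ follows from Dudley's inequality and the duality theorem of Tomczak-Jaegermann [15]. The division of a tree into heavy and light vertices in Proposition 5.2 is in the spirit of Lifshits [9]. The step that we believe to be new is the alternation of rounding and conditional averaging, which keeps every intermediate point in $\mathcal D-\mathcal D$.

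Two limitations remain. The lower bounds of §5 concern the guarantee $\rho_n$, and they do not exclude that a particular projection performs better than its guarantee. Also, the class of all priors on an interval does not satisfy (A3), so for that class we prove only the upper bound of Theorem 3.3. In Proposition 5.4 a preliminary sample would reveal which tests matter. We do not know whether choosing the function space from such a sample restores near-optimality for every convex class.
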